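# Optimal Ratios for Monotone Non-Submodular Maximization with Dense Partition Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Nguyen and Thai's algorithm Prob improves when the parts of the partition matroid are small. We ask how much small parts can help any algorithm. For objectives with diminishing-return ratio $\gamma$ and generalized curvature $\alpha\le 1-\gamma$, we determine the optimal ratio attainable by querying feasible sets, at every density $d$ of the constraint. Linearly many queries approach it, and exponentially many are needed to beat it.

For $\alpha>0$ there is a phase transition at $d=(1-\alpha)/(2-\alpha)$. Up to this density, infeasible queries do not help. Above it they provably do, while with unit budgets a one-pass rule is optimal among feasible-query algorithms. Without a curvature bound, we also determine the optimal ratio whenever $\gamma\ge 2d$.

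## 1 Introduction

Many selection problems offer few alternatives per decision: an item goes to one of three agents, or a sensor takes one of four orientations. Let $V=V_1\uplus\dots\uplus V_k$, let $1\le b_i\le n_i=|V_i|$, and let $f$ be a monotone set function given by a value oracle. We study
$$\max\{f(S): |S\cap V_i|\le b_i\ \ \forall i\in[k]\}.\tag{MaxMP}$$
An algorithm has *ratio* $R\ge1$ if its expected value is at least $1/R$ times the optimum.

Nguyen and Thai [2022] proved that their algorithm Prob has ratio
$$1+\Big(\frac1\gamma-1+\alpha\Big)\Big(1-\frac1{\bar n+2}\Big),\qquad \bar n=\max_i n_i .$$
The dependence on $\bar n$ raises two questions. (1) What is the best ratio when the constraint has *density* $d\in(0,1)$, meaning $b_i/n_i\ge d$ for all $i$? (2) Can a rule as simple as Prob attain it?

**Our Contribution.** Put $u=1/\gamma$, $c=1-\alpha$, $q=c(1-d)$ and, for $c>0$, $D=1-q-d/c$. Define
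$$R_0=1+(1-d)(u-c),$$
and, for $D>0$,
$$R_1=\sup_{v\ge0}\ \frac{\frac dc(1+qv)+(1-d)u\,(1+qv+Dv)}{1+qv+(1-d)uD\,\big(v-\ln(1+v)\big)}.\tag{1}$$
Let $R^*=R_1$ if $D>0$, and $R^*=R_0$ otherwise. If $\alpha=0$, then $D=0$. If $0<\alpha<1$, then $D$ has the sign of $\frac{1-\alpha}{2-\alpha}-d$.

Our main results concern the range $\gamma+\alpha\le1$. Here marginal gains may grow by at least the factor by which they may shrink. This range includes the supermodular case $\alpha=0$.

- Ratio $R^*+\epsilon$ is attainable with $O(|V|/\epsilon^2)$ feasible queries (Theorem 2).
- Ratio $R^*-\epsilon$ requires exponentially many feasible queries. If $D\ge0$, this holds for arbitrary queries (Theorem 4).
- If $D<0$, linearly many arbitrary queries beat $R^*$ (Theorem 6).
- For unit budgets, one pass attains $R_0$ (Theorem 1). With parts of size $\bar n$, this pass is optimal among feasible-query algorithms when $(\bar n-1)(1-\alpha)\le1$, and among all algorithms when $\alpha=0$.

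For $\alpha=1$ we obtain the ratio $R_2=1/\big(1-(1-d)^{\gamma/d}\big)$ and prove it optimal when $\gamma\ge2d$ (Theorems 3 and 5). Throughout, optimality is among algorithms making subexponentially many queries.

## 2 Related Work

**Guarantees independent of density.** Bian et al. [2017] analyzed Greedy using generalized curvature. Sviridenko et al. [2017] found the optimal dependence on curvature for submodular objectives. In the worst case over matroids, the optimal ratio is $1/\gamma$ for $\alpha=0$ [Bai and Bilmes, 2018], and $1/(1-e^{-\gamma})$ for $\alpha=1$ [Harshaw et al., 2019; Lu et al., 2022].

The closest recent work is Pedramfar and Aggarwal [2026]. They determine the optimal ratio in terms of $\gamma$ and *total* curvature, which, unlike $\alpha$, also compares non-nested sets. Their result is a worst case over matroids, and there infeasible queries give no advantage. Like theirs, our analysis weights marginal gains along a growing random set, and our main hard function has an exponential profile cut off by a floor.

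**Guarantees depending on density.** For submodular objectives, measured continuous greedy obtains a $1-(1-d)^{1/d}$ fraction of the optimum [Feldman et al., 2011]. This is tight when $1/d$ is an integer [Vondrák, 2013]; see also Filmus et al. [2024] and Feldman and Kuhnle [2025]. Theorems 3 and 5 extend these results to $\gamma<1$. The sampling rule of Prob has antecedents in Dobzinski and Schapira [2006] and Iwata et al. [2016].

**Borrowed techniques.** Reducing maximization to online linear optimization through affine upper bounds follows Pedramfar and Aggarwal [2024], with the gradient analysis of Zinkevich [2003]. Filmus et al. [2024] mix a fractional solution with the uniform one for maximum coverage. Our lower bounds follow the symmetry-gap method of Vondrák [2013].

## 3 Definitions and Notations

Write $n=|V|$, $\Delta_ef(S)=f(S+e)-f(S)$ and $w_e=f(\{e\})$. A set is *maximal* if it has exactly $b_i$ elements in each $V_i$. Let $S^*$ be a maximal optimal set, and let
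$$\mathcal P=\Big\{z\in[0,1]^V:\sum_{e\in V_i}z_e=b_i\ \ \forall i\Big\}.$$

**Definition 1.** For $\gamma\in(0,1]$ and $\alpha\in[0,1]$, the class $\mathcal F(\gamma,\alpha)$ consists of the monotone $f$ with $f(\emptyset)=0$ and
$$c\,\Delta_ef(S)\le\Delta_ef(T)\le u\,\Delta_ef(S)\qquad\text{for all }S\subseteq T\subseteq V-e.\tag{2}$$

Nguyen and Thai's partition matroid (PM) parameters require (2) only when $T\setminus S$ is feasible. Theorem 1 and our lower bounds hold under both definitions. The other algorithms use (2) in full.

The bounds $\gamma,\alpha,d$ are known constants, on which asymptotic notation may depend. We exclude the modular case $u=c=1$. For $z\in[0,1]$ put
$$q_z=c(1-z),\qquad z_0=\frac c{1+c},\qquad D_z=1-q_z-\frac zc=\frac{1-c^2}{c}(z_0-z).$$
Thus $q=q_d$ and $D=D_d$.

## 4 WaterProb and MixProb Algorithms

### One pass

WaterProb keeps the structure and exchange argument of Prob, but chooses its distribution by water-filling.

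> **Algorithm 1: WaterProb.** Start with $S=\emptyset$. For each $i$, repeat $b_i$ times:
> 1. Compute $\rho_e=\Delta_ef(S)$ for $e\in V_i\setminus S$.
> 2. Find a distribution $p$ on $V_i\setminus S$ maximizing $\sum_e\rho_e\big(up_e-\frac{u-c}2p_e^2\big)$.
> 3. Add to $S$ an element drawn from $p$.

**Theorem 1.** *WaterProb has ratio $1+(1-1/\bar n)(u-c)$ and makes $O(\sum_in_ib_i)$ feasible queries.*

*Proof.* Let $\omega(x)=u(1-x)+cx$ and $\bar\rho=\sum_ep_e\rho_e$. By optimality of $p$, there is $\lambda\ge0$ with $\rho_e\omega(p_e)\le\lambda$ for all $e$, with equality on the support. If $\lambda>0$, Jensen's inequality gives
$$\bar\rho=\lambda\sum_e\frac{p_e}{\omega(p_e)}\ge\frac{\lambda}{\omega(\sum_ep_e^2)}\ge\frac\lambda{\omega(1/\bar n)}.$$
So $\lambda\le\omega(1/\bar n)\bar\rho$ in all cases.

Maintain a maximal set $X\supseteq S$, initially $S^*$. At each step let $o$ maximize $\rho_o$ over $(X\setminus S)\cap V_i$. If the chosen element $e$ is outside $X$, replace $o$ by $e$. By (2), this lowers $f(X)$ by at most $u\rho_o-c\rho_e$. That expression is nonnegative for $e\in X$, so the expected loss is at most
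$$\sum_{e\ne o}p_e(u\rho_o-c\rho_e)=\rho_o\omega(p_o)-c\bar\rho\le(1-1/\bar n)(u-c)\bar\rho .$$
The expected gain of $f(S)$ is $\bar\rho$, and $X=S$ at the end. Summing over the steps proves the theorem. ∎

### Arbitrary budgets and the optimal ratio

MixProb is specified by an increasing, strictly concave function $\pi$ on $[0,1]$ with $\pi(0)=0$ and $\pi(d)=d$. Let $\kappa\in(0,1)$ be the slope of a supporting line at $d$. For $z\in\mathcal P$ and $e\in V_i$, set $p_e=\kappa z_e+(1-\kappa)b_i/n_i$. Then $p\in\mathcal P$ and
$$p_e\ge d+\kappa(z_e-d)\ge\pi(z_e).\tag{3}$$

We use the following known fact. Given marginals with an integer sum, the sampling process of Srinivasan [2001], run in a fixed linear order, efficiently returns a set of that size with those marginals. Its indicators are negatively associated [Dubhashi et al., 2007].

Applying it independently to the parts gives a random maximal set $B$ with marginals $p$. For every nonincreasing function $h$ of $B-e$, when $p_e<1$,
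$$\mathbb E[h\mid e\notin B]\le\mathbb E[h\mid e\in B].\tag{4}$$

An *$R$-certificate* at $z$ is an affine function $A$ with
$$f(S^*)\le A(\mathbf 1_{S^*}),\qquad A(z)\le R\,\mathbb Ef(B).$$
We also require an unbiased estimate $\hat g$ of $\nabla A$, computed with $O(n)$ queries, such that $|\hat g_e|\le Cw_e$ for a constant $C$.

> **Algorithm 2: MixProb.** Start at any $z\in\mathcal P$, and put $\eta=1/(C\sqrt N)$. Repeat $N$ times:
> 1. Draw $B$ and query $f(B)$.
> 2. Draw $\hat g$ for the certificate at $z$.
> 3. Replace $z$ by a maximizer of $\eta\langle\hat g,x\rangle-\frac12\sum_ew_e(x_e-z_e)^2$ over $x\in\mathcal P$.
>
> Return the best set drawn in step 1.

**Lemma 1.** *If every $z\in\mathcal P$ has an $R$-certificate, MixProb has ratio $R+\epsilon$. It uses $O(n/\epsilon^2)$ queries if $c>0$, and $O(n^3/\epsilon^2)$ if $c=0$.*

*Proof.* Let $W=\sum_ew_e$ and $\|x\|^2=\sum_ew_ex_e^2$. Step 3 is a projected gradient step in this seminorm, so the new point $z'$ satisfies
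$$\|z'-\mathbf 1_{S^*}\|^2\le\|z-\mathbf 1_{S^*}\|^2-2\eta\langle\hat g,\mathbf 1_{S^*}-z\rangle+\eta^2C^2W .$$
Hence the average of $\langle\hat g,\mathbf 1_{S^*}-z\rangle$ over the rounds is at most $CW/\sqrt N$. Taking expectations and using the certificates,
$$f(S^*)\le R\,\mathbb Ef(\text{output})+CW/\sqrt N .$$
Always $W\le nf(S^*)$. By (2), a uniformly random maximal set has expected value at least $cdW$, so $cdW\le f(S^*)$. Take $N=O(1/\epsilon^2)$ if $c>0$, and $N=O(n^2/\epsilon^2)$ otherwise. ∎

To build certificates, give the elements independent, continuously distributed arrival times $T_e$, independent of $B$. Put
$$B_t=\{e\in B:T_e<t\},\qquad\phi_e(t)=\mathbb E[\Delta_ef(B_t-e)\mid e\in B].$$
Adding elements in order of arrival shows that
$$\mathbb Ef(B_t)=\sum_ep_e\,\mathbb E[\phi_e(T_e)\mathbf 1_{T_e<t}].\tag{5}$$

Let $\underline\Delta_e(X)=\min_{Y\subseteq X-e}\Delta_ef(Y)$, which is nonincreasing in $X$. The gain of $e$ at any superset of $X$ is at most $u\underline\Delta_e(X)$. Applying (4) with the times fixed gives
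$$\mathbb E[\underline\Delta_e(B_t)\mathbf 1_{e\notin B}]\le(1-p_e)\phi_e(t).\tag{6}$$

In every certificate below, $\partial_eA$ is a bounded linear combination of a constant number of expected marginal gains of $e$. Each such gain lies in $[0,uw_e]$, so one sample of each provides $\hat g_e$. Conditioning on whether $e\in B$ is done by rejection sampling, which needs no queries.

We now choose $\pi$. For a target ratio $R$, let
$$\pi(z)=\frac{uz\Lambda(z)}{1+uz\Lambda(z)},\qquad \Lambda_0(z)=\frac1{R-1+q_z}.$$

For $R=R_0$, take $\Lambda=\Lambda_0$. Then $\pi(z)=z/\big(1+(z-d)(1-\gamma c)\big)$, which has the required properties.

For $R=R_1$, assume $\gamma\le c$ and $D>0$. Taking $v=0$ in (1) shows $R\ge1/c>1$. For $z\ge z_0$, keep $\Lambda=\Lambda_0$. For $z\le z_0$, let $m=m(z)\in(0,1)$ be the unique solution of
$$q_zI=1-m,\qquad\text{where }I=\int_0^m\frac{y\,dy}{R-y}=RL-m,\quad L=\ln\frac R{R-m},$$
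and put
$$\Lambda(z)=\frac{1+D_zI}{R-z/c}.$$
The two definitions agree at $z_0$. Substituting $q_zI=1-m$ gives
$$\Big(R-\frac zc\Big)(\Lambda-I)=m-(R-1)I>0,\qquad R(\Lambda-L)=\frac zc(\Lambda-I)\ge0.\tag{7}$$

**Lemma 2.** *Let $\gamma\le c$, $D>0$ and $R=R_1$. Then $\pi$ is increasing and strictly concave, and $\pi(d)=d$. The supremum in (1) is attained at some $v$ with $(1-d)u\ln(1+v)\le1$. Moreover $R_1<R_0$, and $R_1$ is strictly decreasing in $d$.*

The proof is in Appendix A.

**Theorem 2.** *For all $\gamma$ and $\alpha$, MixProb attains ratio $R_0+\epsilon$. If $\gamma+\alpha\le1$ and $D>0$, it attains $R_1+\epsilon$. All its queries are feasible, and their number is as in Lemma 1.*

*Proof.* For $R=R_0$, call every element *early*. For $R=R_1$, call $e$ early if $z_e\ge z_0$, and *late* otherwise.

An early element arrives uniformly in $[-1,0]$, and we set $m_e=0$. A late element has $m_e=m(z_e)$ and arrives with density $1/\big(\Lambda(z_e)(R-1+t)\big)$ on $[1-m_e,1]$. Its remaining probability $1-L/\Lambda$, which is nonnegative by (7), is spread uniformly over $[1,2]$.

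Let $\tau$ be independent and uniform on $[0,1]$. Put $M(t)=\Pr[\tau>t]$ and $\mu_e=\Pr[T_e<\tau]$. Thus $\mu_e=1$ for early elements and $\mu_e=I/\Lambda$ for late ones. Define
$$a_e=\int_{-1}^0\phi_e,\qquad s_e=\int_1^2\phi_e,\qquad h_e=(1-m_e)a_e+\int_{1-m_e}^1\phi_e .$$

We transform $B_\tau$ into $S^*$ in three stages.

1. **Add $(S^*\cap B)\setminus B_\tau$ in order of arrival.** Only late elements occur here. When $e$ is added, the current set lies in $B_{T_e}$. So its gain is at most $\Delta_ef(B_t-e)/c$ for every $t\ge T_e$. Take $t=T_e$ if $T_e>1$, and otherwise average over $t\in[1,2]$. The expected gain is at most $p_e(1-\mu_e)s_e/c$.

2. **Add $S^*\setminus B$.** The gain of $e$ is at most $u\underline\Delta_e(B_t)$ for every $t\le\tau$. Take $t=\tau$ if $\tau\ge1-m_e$, and otherwise average over $t\in[-1,0]$. By (6), the expected gain is at most $u(1-p_e)h_e$.

3. **Delete $B_\tau\setminus S^*$ in reverse order of arrival.** After $e$ is deleted, the current set still contains $B_{T_e}$. So the loss is at least $c\,\Delta_ef(B_t)$ for every $t\le T_e$. Take $t=T_e$ if $e$ is early, and otherwise average over $t\in[-1,0]$. The expected loss is at least $cp_e\mu_ea_e$.

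Together with (5), this gives $f(S^*)\le A(\mathbf 1_{S^*})$, where $A(x)=\sum_eA_e(x_e)$ and
$$A_e(x)=p_e\mathbb E[M(T_e)\phi_e(T_e)]+x\Big(\frac{p_e(1-\mu_e)}cs_e+u(1-p_e)h_e\Big)-(1-x)cp_e\mu_ea_e .$$
The term with $s_e$ is omitted for early elements.

We claim that
$$Rp_e\mathbb E\phi_e(T_e)-A_e(z_e)=\Big(\frac{p_e}{\Lambda(z_e)}-uz_e(1-p_e)\Big)h_e.\tag{8}$$
For early elements this follows from the definition of $\Lambda_0$. For late elements, the choice of density and (7) give
$$\mathbb E[(R-M(T_e))\phi_e(T_e)]=\frac1\Lambda\int_{1-m_e}^1\phi_e+\frac{z_e}c(1-\mu_e)s_e .$$
Also $(1-z_e)c\mu_e=(1-m_e)/\Lambda$. Substituting both identities proves (8).

By (3), the right side of (8) is nonnegative. Summing over $e$ gives $A(z)\le R\,\mathbb Ef(B)$, and Lemma 1 applies. Every query is a subset of a maximal set. ∎

**Theorem 3.** *For $\alpha=1$, MixProb attains ratio $R_2+\epsilon$ with $O(n^3/\epsilon^2)$ feasible queries.*

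*Proof.* Let $R=R_2$, $\pi(z)=1-(1-d)^{z/d}$ and
$$\sigma_e(t)=1-\Big(\frac{R-1}{R-1+t}\Big)^{uz_e}.$$
Then $\sigma_e(1)=\pi(z_e)\le p_e$. Choose $\Pr[T_e<t]=\sigma_e(t)/p_e$ on $[0,1]$, with the remaining probability on $[1,2]$.

Add $S^*$ to $B_\tau$, with $\tau$ uniform on $[0,1]$. Monotonicity, (5) and (6) give $f(S^*)\le A(\mathbf 1_{S^*})$ for
$$A(x)=\sum_e\int_0^1\big[(1-t)\sigma_e'(t)+ux_e(1-\sigma_e(t))\big]\phi_e(t)\,dt .$$
Since $uz_e(1-\sigma_e)=(R-1+t)\sigma_e'$, we get $A(z)=R\,\mathbb Ef(B_1)\le R\,\mathbb Ef(B)$. ∎

## 5 Matching Lower Bounds

In this section the constraint is any partition matroid with $b_i/n_i=d$ for all $i$. This covers the cardinality constraint $|S|\le dn$, as well as unit budgets on parts of size $1/d$.

Call a nonnegative function $P$ on a subset of the plane *admissible* if $cP(\mathbf x)\le P(\mathbf x')\le uP(\mathbf x)$ whenever $\mathbf x\le\mathbf x'$. Call $\Phi:[0,d]\times[0,1-d]\to\mathbb R$ *valid* if it is Lipschitz, $\Phi(0,0)=0$, and both partial derivatives are admissible. Our functions have finitely many breakpoints on each axis-parallel line, where we use one-sided values.

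**Lemma 3.** *Let $G$ be nondecreasing with $G(d)>0$. Suppose that for each small $\delta>0$ there is a valid $\Phi_\delta$ with*
$$\Phi_\delta(\xi,\zeta)=G(\xi+\zeta)\quad\text{whenever }\xi\le d(\xi+\zeta)+\delta,\tag{9}$$
*and that $\Phi_\delta(d,0)\to R\,G(d)$ as $\delta\to0$. Then for fixed $\epsilon>0$, ratio $R-\epsilon$ on $\mathcal F(\gamma,\alpha)$ requires $e^{\Omega(n)}$ queries. If (9) holds only for $\xi+\zeta\le d$, the conclusion holds for feasible-query algorithms.*

*Proof.* Choose a uniformly random maximal set $O$, and let
$$f_O(S)=\Phi_\delta\big(|S\cap O|/n,\ |S\setminus O|/n\big).$$
Integrating the partial derivatives over segments of length $1/n$ shows that $f_O\in\mathcal F(\gamma,\alpha)$.

For fixed $S$, Hoeffding's bound for sampling without replacement, applied across the independent parts, gives $\Pr[|S\cap O|>d|S|+\delta n]\le e^{-2\delta^2n}$.

Fix the coins of an algorithm making $K$ queries, and run it on the oracle $G(|S|/n)$. Except with probability $(K+1)e^{-2\delta^2n}$, this oracle agrees with $f_O$ on every query and on the output. In that event the run on $f_O$ is identical and has value at most $G(d)$. Since $f_O$ is bounded and $f_O(O)=\Phi_\delta(d,0)$, a small enough $\delta$ proves the lemma. ∎

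We will obtain $\Phi_\delta$ from a function $F$ on the triangle $0\le y\le x\le1$ with $F(0,0)=0$. Put $G(t)=F(t,t)$. Off the diagonal let $P=F_x/d$ and $Q=F_y/(1-d)$. At $(t,t)$ let $P=Q=G'(t)$. With $t=\xi+\zeta$, define
$$\Phi_\delta(\xi,\zeta)=F\Big(\max\Big\{t,\frac{\xi-\delta}d\Big\},\ \min\Big\{t,\frac{\zeta+\delta}{1-d}\Big\}\Big).$$

Both arguments equal $t$ in the region of (9), and outside it both equal their second option. So the partial derivatives of $\Phi_\delta$ are $P$ and $Q$ composed with an order-preserving map. Consequently, **if $P$ and $Q$ are admissible, Lemma 3 applies with $R=F(1,0)/G(d)$.**

**Theorem 4.** *Let $\gamma+\alpha\le1$. A feasible-query algorithm with ratio $R^*-\epsilon$ needs $e^{\Omega(n)}$ queries. If $D\ge0$, so does every algorithm with that ratio.*

*Proof.* We have $cu\ge1$, which gives the following test.

$(\ast)$ A function with values in $[\ell,\ell/c]$ on a down-closed set, and in $[cu\ell,u\ell]$ on its complement, is admissible.

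**Case $D\ge0$.** Take $v$ from Lemma 2 if $D>0$, and $v=0$ if $D=0$. Put
$$s=1+qv,\qquad a=s+Dv,\qquad\lambda=d(1-d)u,\qquad t_1=\lambda\ln(1+v)\le d .$$
Direct expansion gives
$$s-ca=(1-c)(1+dv)\ge0,\qquad s-ds/c=qa+D.\tag{10}$$

The function $\psi(t)=s+D\big(e^{(t_1-t)_+/\lambda}-1\big)$ decreases from $a$ to $s$ and is constant after $t_1$. Let $G(0)=0$, with $G'=\psi$ on $[0,d]$ and $G'=cua$ on $(d,1]$. Define
$$F(x,y)=\begin{cases}G(y)+\frac{ds}c\big(\min\{x,d\}-y\big)+du\,\psi(y)(x-d)_+,&y\le d,\\[2pt] G(y)+dus\,(x-y),&y>d.\end{cases}$$
This function is continuous because $\psi(d)=s$.

*Admissibility of $P$.* Off the diagonal, $P=s/c$ for $x\le d$, and $P=u\psi(y)$ for $x>d$. Including the diagonal, (10) gives $P\in[s,s/c]$ for $x\le d$, and $P\in[cua,ua]$ for $x>d$. This settles pairs on the same side of $x=d$. If $(x,y)\le(x',y')$ and $x\le d<x'$, then
$$cP(x,y)\le s\le cua\le P(x',y')\le u\psi(y)\le uP(x,y).$$

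*Admissibility of $Q$.* Off the diagonal, for $y\le d$, (10) gives
$$(1-d)Q=qa+De^{(t_1-y)_+/\lambda}\Big(1-\mathbf 1_{y<t_1}\frac{(x-d)_+}{1-d}\Big).$$
This lies between $qa$ and $\psi(y)-ds/c\le(1-d)a$. So $Q\in[ca,a]$.

For $y>d$ we have $(1-d)Q=u(ca-ds)$. Since $ca\le s\le a$ and $c-d-c^2(1-d)=cD\ge0$, we get $Q\in[c^2ua,cua]$. The diagonal values lie in the same two ranges, so $(\ast)$ applies with $\ell=ca$.

Finally,
$$F(1,0)=d\big[ds/c+(1-d)ua\big],\qquad G(d)=d\big[s+(1-d)uD(v-\ln(1+v))\big].$$
Their ratio is $R_1$ if $D>0$, and $R_0$ if $D=0$.

**Case $D<0$.** Let $\beta=(1-c)(1-d)/d$. Then $1+\beta=(1-q)/d\le1/c$, and hence $u-\beta\ge cu$. Define directly
$$\Phi_\delta=\xi+\zeta+\frac{1-c}d\big(\xi-d(\xi+\zeta)-\delta\big)_++(u-1-\beta)(\xi-d^2-\delta)_+ .$$
Its $\zeta$-derivative lies in $\{c,1\}$. Its $\xi$-derivative lies in $\{1,1+\beta\}$ for $\xi\le d^2+\delta$, and in $\{u-\beta,u\}$ otherwise. So $\Phi_\delta$ is valid by $(\ast)$.

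For $\xi+\zeta\le d$, condition (9) holds with $G(t)=t$. Moreover $\Phi_\delta(d,0)/d\to d(1+\beta)+(1-d)u=R_0$. ∎

**Theorem 5.** *If $\alpha=1$ and $\gamma\ge2d$, ratio $R_2-\epsilon$ requires $e^{\Omega(n)}$ queries.*

*Proof.* Take $F=1-(1-x)(1-y)^{\gamma/d-1}$, so that $F(1,0)/G(d)=R_2$. The function $G'$ is nonincreasing, and $P$ equals $G'(y)$ or $uG'(y)$. So $P$ is admissible.

The function $Q_0=\frac\gamma d(1-x)(1-y)^{\gamma/d-2}$ is nonincreasing. We have $Q=Q_0$ on the diagonal, and $Q=\frac{\gamma-d}{\gamma(1-d)}Q_0$ off it. This factor lies in $[\gamma,1]$, because
$$\gamma-d-\gamma^2(1-d)=(1-\gamma)\big(\gamma(1-d)-d\big)\ge0 .$$
So $Q$ is admissible as well. ∎

Some condition on $\gamma$ is necessary here: for $\alpha=1$ and $\gamma<d$, Bernoulli's inequality gives $R_0<R_2$.

## 6 Beating the Threshold with Infeasible Queries

The restriction to feasible queries in Theorem 4 cannot be removed when $D<0$. The idea is to keep adding elements after $B$ is complete. If their gains are small, then $f(V)$ is small, and so is the optimum. If their gains are large, then by (2) the elements of $B\setminus S^*$ are costly to delete.

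**Theorem 6.** *Let $0<\alpha<1$ and $D<0$. For some $\epsilon_0=\epsilon_0(\gamma,\alpha,d)>0$, MixProb attains ratio $R_0-\epsilon_0$ with $O(n)$ queries.*

*Proof.* Use the function $\pi$ chosen for $R_0$, and let all $T_e$ be uniform on $[0,1]$. Put $B^t=B\cup\{e:T_e<t\}$ and
$$a_e=\int_0^1\phi_e,\qquad\ell_e=\mathbb E[\Delta_ef(B^{T_e})\mid e\notin B],$$
with $\ell_e=0$ if $p_e=1$. By (2), $\ell_e\le(u/c)a_e$.

Dropping the subscript $e$, consider
$$\begin{aligned}U_0(x)&=pa+xu(1-p)a-(1-x)cpa,\\U_1(x)&=pa+xu(1-p)a-(1-x)\gamma p\ell,\\U_2(x)&=\big(1-c(1-x)\big)\big(pa+(1-p)\ell\big).\end{aligned}$$
We claim that each of these, summed over $e$ at $x=\mathbf 1_{e\in S^*}$, is at least $f(S^*)$. For $U_0$ this is the all-early case of Theorem 2.

For $U_1$, follow the sets $X_t=B_{1-t}\cup(S^*\cap B^t)$ from $X_0=B$ to $X_1=S^*$. They satisfy $B_{1-t}\subseteq X_t\subseteq B^t$. An element $e\in S^*\setminus B$ enters at a uniform time, so by (6) its expected gain is at most $u(1-p)a$.

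An element $e\in B\setminus S^*$ leaves at a uniform time $t$, and the loss is at least
$$\gamma\max\{\Delta_ef(Y):B^t-e\subseteq Y\subseteq V-e\}.$$
This maximum is nonincreasing in $B-e$. By (4), the expected loss is at least $\gamma p\ell$.

For $U_2$, order $V$ by listing $B$ and then $V\setminus B$, each by arrival time. The gain of $e$ in this order has expectation $pa+(1-p)\ell$, and the gains sum to $f(V)$. By (2), $f(V)-f(S^*)$ is at least $c$ times the sum of the gains of the elements outside $S^*$. This proves the claim.

Now let
$$\Psi=\frac{u(1-q)}d(U_1-U_0)+(U_2-U_0).$$
For small $\theta>0$, the function $U_0+\theta\Psi$ is a convex combination of the three bounds. We evaluate it at $x=z$. Elements with $a=0$ contribute nothing, so by homogeneity take $a=1$. By (3), the triple $(z,p,\ell)$ lies in the compact set
$$0\le z\le1,\qquad d+\kappa(z-d)\le p\le1,\qquad0\le\ell\le u/c .$$

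By (8) and strict concavity of $\pi$, the slack $R_0p-U_0(z)$ is nonnegative on this set and vanishes only when $z=p=d$. At those points $\ell$ cancels from $\Psi$, leaving
$$\Psi=(1-d)ucD<0 .$$

So $\Psi$ is negative on a neighborhood of the zero set of the slack. Outside this neighborhood the slack is bounded away from zero. Hence there are constants $\theta,\epsilon_0>0$ with $U_0+\theta\Psi\le(R_0-2\epsilon_0)p$ on the whole set.

Since $\mathbb Ef(B)=\sum_ep_ea_e$, this gives an $(R_0-2\epsilon_0)$-certificate. Apply Lemma 1 with $\epsilon=\epsilon_0$. ∎

## 7 Applications and Numerical Values

**Video summarization.** The objective $\det(\mathrm{Id}+X_S)-1$, a normalized form of the one used by Nguyen and Thai, is supermodular. Theorem 2 gives ratio $d+(1-d)/\gamma+\epsilon$ with linearly many queries. By Theorem 4, a better guarantee must use more than supermodularity, $\gamma$ and $d$.

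**Comparison with earlier guarantees.** We may take $d\ge1/\bar n$, so $R^*\le R_0$ is strictly below the guarantee of Prob. Letting $d\to0$ in (1), where the maximizer becomes $1+v=e^\gamma$, gives
$$R^*\to\frac1{\gamma(1-\alpha)+\alpha(1-e^{-\gamma})}.$$
For $\gamma+\alpha\le1$, Theorem 4 shows that no density-independent guarantee is below this limit. By Lemma 2, and since $R_1$ meets $R_0$ at $D=0$, the ratio $R^*$ is strictly below the limit at every $d>0$.

The table evaluates the formulas for $\gamma=\alpha=1/2$ and unit budgets.

| Part size $\bar n$ | 2 | 3 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Guarantee of Prob | 2.125 | 2.200 | 2.250 | 2.375 | 2.500 |
| WaterProb, $R_0$ | 1.750 | 2.000 | 2.125 | 2.350 | 2.500 |
| Optimal with feasible queries, $R^*$ | 1.750 | 2.000 | 2.053 | 2.160 | 2.238 |
| Do infeasible queries help? | yes | no | no | no | no |

## 8 Discussion

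For $\gamma+\alpha\le1$ we determined the optimal feasible-query ratio at every density, and exactly when infeasible queries improve on it. For all $\gamma$ and $\alpha$, Theorems 2 and 4 and the inclusion $\mathcal F(\gamma,0)\subseteq\mathcal F(\gamma,\alpha)$ place the optimal ratio in $[R_0-\alpha(1-d),\,R_0]$. In particular it is $(1-d)/\gamma+O(1)$ as $\gamma\to0$.

We have not determined the exact ratio with arbitrary queries when $D<0$, nor the ratio for $\gamma+\alpha>1$ beyond Theorem 5. We also do not claim that $R_1$ is attainable under the weaker PM definitions.

## Appendix A: Proof of Lemma 2

Throughout, $R=R_1\ge1/c>1$ and $d<z_0<1/2$.

**The value at $d$.** Consider the concave function
$$v\mapsto R\ln(1+v)-(R-1)v-I(1+q_zv).$$
Its derivative is $R/(1+v)-(R-m)$. At $1+v=R/(R-m)$, both the derivative and the value vanish. Therefore
$$I=\max_{v\ge0}J_z(v),\qquad J_z(v)=\frac{R\ln(1+v)-(R-1)v}{1+q_zv},$$
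and the maximizer has $\ln(1+v)=L$.

In (1), the numerator minus $R$ times the denominator equals
$$(1+qv)\Big[(1-d)u\big(1+DJ_d(v)\big)-(R-d/c)\Big].\tag{11}$$
The denominator divided by $1+qv$ stays between two positive constants. Since the supremum in (1) is $R$, the bracket in (11) has supremum zero. So $(1-d)u\Lambda(d)=1$, which means $\pi(d)=d$.

The supremum in (1) is therefore attained at the maximizer of $J_d$. By (7), this maximizer satisfies $(1-d)u\ln(1+v)=L/\Lambda(d)\le1$.

**Comparison with $\Lambda_0$.** We have $R-z/c=R-1+q_z+D_z$. For $z<z_0$, the inequality $\Lambda<\Lambda_0$ is thus equivalent to $(R-1+q_z)I<1$. This is $(R-1)I<m$, which holds by (7). At $z=d$ we obtain $R-1+q<(1-d)u$, that is, $R_1<R_0$.

**Concavity.** Let $Y=1/(c+z\Lambda)$. Then $0<Y\le1/c$ and
$$1-\pi=\frac{\gamma Y}{1-(c-\gamma)Y}.$$
Since $\gamma\le c$, the right side is increasing and convex in $Y$. It suffices to show that $Y$ is decreasing and strictly convex.

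On $[z_0,1]$, $Y$ equals
$$Y_0=\frac{R-1+q_z}{c(R-1+q_z)+z}.$$
This is a positive decreasing affine function divided by a positive increasing one, so it is decreasing and strictly convex. On $[0,z_0]$ we have $Y\ge Y_0$, with equality at $z_0$. Hence the left derivative of $Y$ at $z_0$ is at most its right derivative. It remains to prove $Y''>0$ on $(0,z_0)$.

Differentiating $q_zI=1-m$ and using $I'=mm'/(R-m)$ gives
$$I'=\nu I,\qquad I''=(2+\chi)\nu^2I,$$
where
$$H=q_z+\frac Rm-1,\qquad\nu=\frac cH,\qquad\chi=\frac{R(R-m)I}{m^3H}.$$

Since $m\le1$, $1/R\le c$ and $q_z\ge c/2$,
$$\frac{mH}R=1-\frac{m(1-q_z)}R\ge1-c+\frac{c^2}2\ge\frac12 .$$
Together with $I\le m^2/(2(R-m))$, this gives $\chi\le R/(2mH)\le1$.

Put $r=cR-z\ge1/2$ and $\theta=r\nu>0$. We have $\theta\le1$, because $H\ge R-1+c-cz\ge c^2R-cz$. The function $j=rI$ satisfies
$$j'=-(1-\theta)\frac jr,\qquad j''=\theta\big((2+\chi)\theta-2\big)\frac j{r^2}\le\theta\frac j{r^2}.$$
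Using $2z-z_0\le r$ and $z(z_0-z)\le r^2$, we obtain
$$\big(z(z_0-z)j\big)''=-2j+2(z_0-2z)j'+z(z_0-z)j''\le\big(-2+2(1-\theta)+\theta\big)j<0 .$$

Let $\Gamma=zD_zI\ge0$. Since $r\Gamma$ is a positive multiple of $z(z_0-z)j$, we have $(r\Gamma)''<0$. Finally $cY=r/(cR+\Gamma)$, so
$$cY''=\frac{-(r\Gamma)''}{(cR+\Gamma)^2}+\frac{2r(\Gamma')^2}{(cR+\Gamma)^3}>0 .$$

**Monotonicity in $d$.** Let $d<d'<z_0$. Strict concavity gives $\pi(d')<d'$, that is, $(1-d')u\Lambda(d')<1$. So (11), written for density $d'$ with the same $R$, is negative for every $v$. The supremum defining $R_1$ at $d'$ is attained, and is therefore smaller than $R$. ∎
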